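# A classification of majorization flows via log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization flow of Hanson and Datta follows the majorization minimum of a growing total variation ball. We determine all lower semicontinuous distances that obey data processing and have such a flow in every finite dimension. Apart from one degenerate distance, they correspond exactly to the log-concave probability densities on the real line, up to translation. Total variation corresponds to the uniform density. For each flow we find the sharp dimensional threshold for continuity of the Rényi entropies. For the purified distance, which has no flow, we compute the least radius within which there is always a state majorized by the whole $\varepsilon$-ball; it is asymptotic to $\varepsilon\sqrt{\ln(1/\varepsilon)}$. Finally, we show that no nontrivial balls of a quantum distance of this kind always have minima under Gibbs-preserving channels, and we classify the compact convex sets of states that have such minima for every full-rank Gibbs state.

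## 1 Introduction

Majorization compares probability vectors, or spectra of quantum states, by how concentrated they are. Nearly all entropies in use are Schur concave, so the majorization minimum of a set, when it exists, maximizes all of them at once. In one-shot information theory, entropies are optimized over a small ball around a state, and a minimum solves all of these smoothing problems together.

Total variation balls have such minima [HY10, HD17, HOS18]. The maps sending the centre of a ball to its minimum form a semigroup in the radius. Hanson and Datta [HD19] named this semigroup the *majorization flow*, and derived entropic continuity bounds by integrating along it.

The construction is sensitive to the choice of distance, as [HD19] emphasizes. Gour [Gou26], who uses the same minima to prove optimal bounds on smoothed divergences, notes that purified distance balls need not have minima. Among the $\ell^p$ norms, only $\ell^1$ and $\ell^\infty$ have them [MBHB20], and the $\ell^\infty$ norm violates data processing.

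We therefore ask: *which distances obeying data processing have a majorization flow?* One might expect total variation to be essentially the only one. In fact there is one such distance for each log-concave density, and there are no others except a degenerate one. We assume no symmetry, convexity or triangle inequality.

**Overview and summary of contributions**

- In Section 3 we state the classification. Theorem 3.1 decides when all balls have minima and, when they do not, by how much the radius must be enlarged. Theorem 3.2 lists all majorization flows and gives them explicitly. Section 4 extends both results to quantum distances, and Section 5 contains the proofs.
- In Section 6 we extend the integral formula and the optimal Lipschitz constant of [HD19] to every flow. Theorem 6.2 gives the dimensional threshold for continuity of each Rényi entropy of order $\alpha\in(0,\infty)$. The Shannon entropy has the best threshold for total variation, but the worst for the flow of the normal density.
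- In Section 7 we compute the exact enlarged radius for the purified distance. It is of order $\varepsilon\sqrt{\ln(1/\varepsilon)}$, whereas the standard comparison with the trace distance gives order $\sqrt\varepsilon$.
- In Section 8 we replace majorization by convertibility under channels that preserve a full-rank state $\gamma$, and ask for minima for every $\gamma$. Theorem 8.2 shows that the balls must then be trivial. Theorem 8.3 shows that the only compact convex sets with this property are single states and the sets $\{\omega:\omega\prec\rho\}$.

## 2 Notation and definitions

Let $\mathcal P_d$ be the set of probability vectors of length $d$, and let $[k]=\{1,\dots,k\}$. We write $p(A)=\sum_{i\in A}p_i$ and $P_k=p([k])$. A vector is *sorted* if its entries are nonincreasing. We denote the uniform vector by $u$, and set
$$r_x=\Big(x,\tfrac{1-x}{d-1},\dots,\tfrac{1-x}{d-1}\Big).$$
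Stochastic matrices may be rectangular. Entropies use natural logarithms.

**Majorization.** We write $q\prec p$ if, for each $k$, the sum of the $k$ largest entries of $q$ is at most the corresponding sum for $p$. Equivalently [MOA11], $q=Tp$ for a doubly stochastic $T$. A third equivalent condition is
$$\sum_i(q_i-\theta)_+\le\sum_i(p_i-\theta)_+\qquad\text{for all }\theta\in\mathbb R.\tag{1}$$
States are compared through their spectra. A *minimum* of a set is an element of it that is majorized by all of its elements.

We also use Blackwell's theorem for pairs [Bla53]. For $r,s\in\mathcal P_l$ and $p,q\in\mathcal P_d$, there is a stochastic $T$ with $Tr=p$ and $Ts=q$ if and only if
$$\max_{A\subseteq[d]}\big(\lambda p(A)-q(A)\big)\le\max_{A\subseteq[l]}\big(\lambda r(A)-s(A)\big)\qquad\text{for all }\lambda\ge0.\tag{2}$$

**Monotone distances.** A *monotone distance* is a lower semicontinuous function $D:\mathcal P_d\times\mathcal P_d\to[0,\infty]$, given for every $d$, such that
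$$D(p\|p)=0,\qquad D(Tq\|Tp)\le D(q\|p)\quad\text{for all stochastic }T.$$
Its balls $B_\varepsilon(p)=\{q:D(q\|p)\le\varepsilon\}$, for $0\le\varepsilon<\infty$, are compact.

**Trade-off balls.** A *trade-off function* is a continuous convex function $f$ on $[0,1]$ with $0\le f(x)\le x$. This notion comes from differential privacy [DRS22], and we use the convention of [AD22]. Such a function is nondecreasing, and is strictly increasing where it is positive. Compositions of trade-off functions are trade-off functions. We set
$$\mathcal B_f(p)=\{q\in\mathcal P_d:\ q(A)\ge f(p(A))\text{ for all }A\subseteq[d]\}.$$

## 3 Distances with a majorization flow

For a monotone distance $D$, consider the compact set
$$R_\varepsilon=\{(x,y)\in[0,1]^2:\ D\big((y,1-y)\,\|\,(x,1-x)\big)\le\varepsilon\},$$
which contains the diagonal. Let $f_\varepsilon(x)$ be the least $y$ such that $(x,y)$ lies in the convex hull of $R_\varepsilon$. This function is convex and lower semicontinuous on $[0,1]$, hence continuous, so it is a trade-off function. Merging the letters inside and outside a set $A$ shows that
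$$B_\varepsilon(p)\subseteq\mathcal B_{f_\varepsilon}(p).\tag{3}$$

**Theorem 3.1.** *Let $D$ be a monotone distance and let $\varepsilon,\eta\in[0,\infty)$. The following are equivalent.*

*(a) For all $d$ and $p\in\mathcal P_d$, some element of $B_\eta(p)$ is majorized by every element of $B_\varepsilon(p)$.*

*(b) For all $d$ and $p\in\mathcal P_d$, we have $\mathcal B_{f_\varepsilon}(p)\subseteq B_\eta(p)$.*

*In particular, all balls of radius $\varepsilon$ have minima if and only if there is a trade-off function $f$ with $B_\varepsilon(p)=\mathcal B_f(p)$ for all $d$ and $p$. The minima are then unique.*

We say that $D$ *has a majorization flow* if every ball $B_\varepsilon(p)$ has a minimum $\mathcal M_\varepsilon(p)$, and in every dimension
$$\mathcal M_0=\mathrm{id},\qquad\mathcal M_{s+t}=\mathcal M_s\circ\mathcal M_t.$$
The *degenerate* distance, which equals $+\infty$ whenever $q\ne p$, has the constant flow.

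Now let $F$ be the distribution function of a log-concave probability density on $\mathbb R$. Let $F^{-1}(0)$ and $F^{-1}(1)$ be the endpoints of its support, which may be infinite. Define
$$D_F(q\|p)=\max_{A:\ p(A)>q(A)}\big[F^{-1}(p(A))-F^{-1}(q(A))\big],\tag{4}$$
with $D_F(p\|p)=0$. The function $I=F'\circ F^{-1}$ is positive and concave on $(0,1)$ [Bob96].

**Theorem 3.2.** *A nondegenerate monotone distance has a majorization flow if and only if it equals $D_F$ for some log-concave density. The density is unique up to translation.*

*For sorted $p\in\mathcal P_d$, the partial sums of $\mathcal M_t(p)$ form the least concave majorant of the sequence*
$$0,\quad F(F^{-1}(P_1)-t),\quad\dots,\quad F(F^{-1}(P_{d-1})-t),\quad1.$$

Both theorems are proven in Section 5. Here are some examples.

| Density | $I(x)$ | $D_F$ |
|---|---|---|
| uniform on $[0,1]$ | $1$ | total variation |
| $e^{z}$ on $(-\infty,0]$ | $x$ | $\ln\max_i p_i/q_i$ |
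| $e^{-z}$ on $[0,\infty)$ | $1-x$ | $\ln\max_i q_i/p_i$ |
| logistic | $x(1-x)$ | largest log odds ratio of an event |
| standard normal | $\Phi'(\Phi^{-1}(x))$ | Gaussian privacy parameter of [DRS22] |
| $\sin2z$ on $[0,\pi/2]$ | $2\sqrt{x(1-x)}$ | largest Bhattacharyya angle after merging to two outcomes |

*Remark.* By Theorem 3.1, a distance all of whose balls have minima is attained on some two-outcome coarse-graining. This excludes the relative entropy, the Rényi divergences of order in $(0,\infty)$, and the purified distance.

Having minima is weaker than having a flow. Thompson's metric $\max_i|\ln(p_i/q_i)|$ has the balls $\mathcal B_f(p)$ with $f(x)=\max\{e^{-\varepsilon}x,1-e^\varepsilon(1-x)\}$. However, it is not additive along $(\frac34,\frac14),(\frac12,\frac12),(\frac14,\frac34)$, whereas every $D_F$ is.

**Comparison to earlier work.** The sets $\mathcal B_f(p)$ are base polytopes of submodular functions, or equivalently cores of two-alternating capacities. The existence of minima in such sets is classical [HS73, Fuj80, DR89]; see [MML+26] for a recent use in thermodynamics. Converse statements, for a fixed set compared with all reference vectors, appear in [HS73, SU22].

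The new part of Theorem 3.1 is the implication from (a) to (b). It assumes only ordinary majorization, allows nonconvex balls, and remains exact when the two radii differ.

Awan and Dong [AD22, Theorem 3.3] showed that continuous composition semigroups of symmetric trade-off functions come from symmetric log-concave densities. The connection with majorization flows is Proposition 5.1 below. Appendix A proves the version of their result that we need, without symmetry.

## 4 Reduction from quantum to classical distances

A *quantum monotone distance* is defined as in Section 2, with states and quantum channels in place of vectors and stochastic matrices. It is unitarily invariant, and its restriction to diagonal states is a monotone distance.

Let $\rho=\operatorname{diag}(p)$, and let $\Delta$ be the channel that deletes off-diagonal entries. Since $\Delta$ fixes $\rho$, it maps each ball around $\rho$ into itself. Also $\Delta(\omega)\prec\omega$ for every state $\omega$. Hence condition (a) of Theorem 3.1 holds for a quantum distance if and only if it holds for its classical restriction.

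Moreover, a minimum $\omega$ of $B_\varepsilon(\rho)$ has the same spectrum as $\Delta(\omega)$. The two then have the same Hilbert–Schmidt norm, so $\omega$ is diagonal.

Thus a quantum monotone distance has a majorization flow exactly when its classical restriction does, and the flow acts on eigenvalues alone. Every $D_F$ is such a restriction: take the supremum of $D_F$ over the outcome distributions of all measurements.

## 5 Minima of trade-off balls and proofs of Theorems 3.1 and 3.2

Let $f$ be a trade-off function and let $p\in\mathcal P_d$ be sorted. Set
$$V_k=f(P_k)\quad(0\le k<d),\qquad V_d=1.$$
Let $(M_k)$ be the least concave majorant of $(V_k)$, and set $m_k=M_k-M_{k-1}$. Since $(P_k)$ is concave, $V_k\le M_k\le P_k$. Hence $m$ is a sorted probability vector. The majorant is affine across any index at which it does not touch $V$, so
$$m_k>m_{k+1}\ \Longrightarrow\ M_k=V_k.\tag{5}$$
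Define $\mathcal M^f(p)=m$. For unsorted $p$, sort it, apply this map, and undo the permutation.

**Proposition 5.1.** *Let $f$ and $g$ be trade-off functions.*

*(a) The vector $\mathcal M^f(p)$ is the unique minimum of $\mathcal B_f(p)$.*

*(b) We have $\mathcal M^f\circ\mathcal M^g=\mathcal M^{f\circ g}$.*

*(c) If $\mathcal M^f=\mathcal M^g$ in every dimension, then $f=g$.*

*Proof.* We may take $p$ sorted.

(a) If $q\in\mathcal B_f(p)$, the sums of the $k$ largest entries of $q$ form a concave majorant of $(V_k)$. Hence $m\prec q$.

To prove $m\in\mathcal B_f(p)$, we may assume by continuity that $p$ is positive. Put $v_k=V_k-V_{k-1}$. The ratios $v_k/p_k$ are nondecreasing, because $f$ is convex and $V_d\ge f(1)$.

The ratios $m_k/p_k$ are also nondecreasing. If $m_k=m_{k+1}$, this follows from $p_k\ge p_{k+1}$. Otherwise (5) gives $m_k\le v_k$ and $m_{k+1}\ge v_{k+1}$, and it follows from the statement for $v$.

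Given $A$, write $p(A)=(1-s)P_{k-1}+sP_k$ with $s\in[0,1]$. The Neyman–Pearson lemma and convexity of $f$ give
$$m(A)\ge(1-s)M_{k-1}+sM_k\ge(1-s)f(P_{k-1})+sf(P_k)\ge f(p(A)).$$

Any other minimum would be a permutation of $m$. Its midpoint with $m$ would lie in $\mathcal B_f(p)$ and have smaller Euclidean norm than $m$, which is impossible. In particular, the choice of sorting permutation does not matter.

(b) Put $m'=\mathcal M^g(p)$, $m=\mathcal M^f(m')$ and $w=\mathcal M^{f\circ g}(p)$, with partial sums $M'_k$, $M_k$ and $W_k$. Since $m(A)\ge f(g(p(A)))$ for all $A$, part (a) gives $W_k\le M_k$.

For the reverse inequality, let $f^\dagger(y)=\max\{x\in[0,1]:f(x)\le y\}$. This function is concave and nondecreasing, so $k\mapsto f^\dagger(W_k)$ is concave. It is at least $g(P_k)$ for $k<d$, and equals $1$ at $k=d$. Therefore $M'_k\le f^\dagger(W_k)$, that is, $f(M'_k)\le W_k$. So $(W_k)$ is a concave majorant of the sequence defining $m$, and $M_k\le W_k$.

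(c) Fix $x\in(0,1]$ and take $p=r_x$ with $d$ large. The first entry of $\mathcal M^f(p)$ is $\max_{k\ge1}V_k/k$, which is at least $f(x)$. The terms with $k>\sqrt d$ are at most $d^{-1/2}$, and the others are at most $f(\min\{1,x+d^{-1/2}\})$. Hence this entry tends to $f(x)$ as $d\to\infty$. ∎

**Proof of Theorem 3.1.** Write $f=f_\varepsilon$. If (b) holds, then $\mathcal M^f(p)$ has the property in (a), by (3) and Proposition 5.1(a).

Now assume (a), and let $q\in\mathcal B_f(p)$. We will construct a pair at distance at most $\eta$ that can be processed into $(p,q)$.

Choose points $(x_k,y_k)\in R_\varepsilon$, with $x_1\le\dots\le x_{l-1}$, whose convex hull contains the finitely many points $(p(A),f(p(A)))$. Let $r\in\mathcal P_l$ satisfy $r([k])=x_k$. For each $k$ there is a stochastic matrix that sends $(x_k,1-x_k)$ to $r$ and whose two columns are supported on $[k]$ and on its complement. Applying it to $(y_k,1-y_k)$ gives
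$$s^{(k)}\in B_\varepsilon(r),\qquad s^{(k)}([k])=y_k.$$

Fix an integer $n\ge2$. Let $S$ be the stochastic matrix that splits letter $i$ into $n^i$ equal parts, and let $C$ merge these parts again. By (a), some $m\in B_\eta(Sr)$ is majorized by every $Ss^{(k)}$.

Apply (1) with $\theta=n^{-k-1}$. The entries of $Ss^{(k)}$ coming from letters $i>k$ are at most $\theta$, and $\theta\sum_{i\le k}n^i\le1/(n-1)$. Hence
$$(Cm)([k])-\frac1{n-1}\le\sum_j(m_j-\theta)_+\le\sum_j\big((Ss^{(k)})_j-\theta\big)_+\le y_k.$$
Moreover $Cm\in B_\eta(r)$. A limit point as $n\to\infty$ is therefore a single vector $s\in B_\eta(r)$ with $s([k])\le y_k$ for all $k$.

For every $\lambda\ge0$ and $A\subseteq[d]$, we now have
$$\lambda p(A)-q(A)\le\lambda p(A)-f(p(A))\le\max_k(\lambda x_k-y_k)\le\max_k\big(\lambda r([k])-s([k])\big).$$
By (2) and data processing, $D(q\|p)\le D(s\|r)\le\eta$. This proves (b).

The last assertions follow from the case $\eta=\varepsilon$, together with (3) and Proposition 5.1(a). ∎

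**Proof of Theorem 3.2.** Let $\varphi=F'$ be log-concave, and put
$$f_t(x)=F(F^{-1}(x)-t).\tag{6}$$
At $x=F(z)$, the derivative of $f_t$ is $\varphi(z-t)/\varphi(z)$ almost everywhere. This is nondecreasing in $z$, so $f_t$ is a trade-off function. Also $f_0=\mathrm{id}$ and $f_s\circ f_t=f_{s+t}$.

By (4), $D_F(q\|p)\le t$ if and only if $q\in\mathcal B_{f_t}(p)$. This is a closed condition. It is preserved by stochastic matrices, because for $w\in[0,1]^d$ Jensen's inequality gives
$$\sum_iw_iq_i=\int_0^1q(\{w>s\})\,ds\ge\int_0^1f_t\big(p(\{w>s\})\big)\,ds\ge f_t\Big(\sum_iw_ip_i\Big).$$
Thus $D_F$ is a monotone distance, and Proposition 5.1 gives its flow.

Conversely, suppose that $D$ has a flow, and let $f_t$ be as in Section 3. Theorem 3.1 gives $B_t(p)=\mathcal B_{f_t}(p)$. Proposition 5.1 then gives $f_0=\mathrm{id}$ and $f_{s+t}=f_s\circ f_t$.

The number $f_t(x)$ is the least first coordinate in $B_t((x,1-x))$. As $t\downarrow0$, these compact sets decrease to $B_0((x,1-x))=\{(x,1-x)\}$. Hence $f_t(x)\to x$. By Proposition A.1, either every $f_t$ is the identity, in which case $D$ is degenerate, or (6) holds and $D=D_F$.

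Finally, for $0<y<x<1$, data processing in both directions gives
$$D_F(r_y\|r_x)=D_F\big((y,1-y)\,\|\,(x,1-x)\big)=F^{-1}(x)-F^{-1}(y)=\int_y^x\frac{ds}{I(s)}.\tag{7}$$
So $D_F$ determines $F^{-1}$ up to an additive constant. ∎

## 6 Entropic continuity bounds from the general flows

Fix $F$ and its flow $(\mathcal M_t)$. Since $D_F$ need not be symmetric, we bound increases of entropy. If the density is symmetric, then so is $D_F$, and the bounds are two-sided. By Section 4, they also hold for every quantum extension of $D_F$.

**Proposition 6.1.** *Let $H$ be Schur concave and continuous on $\mathcal P_d$, and continuously differentiable on the positive vectors. For sorted positive $p$, define*
$$\Gamma_H(p)=\sum_{k=1}^{d-1}I(P_k)\big(\partial_{k+1}H(p)-\partial_kH(p)\big).$$
*Then*
$$H(\mathcal M_\varepsilon(p))=H(p)+\int_0^\varepsilon\Gamma_H(\mathcal M_s(p))\,ds.$$
*The optimal constant $c$ in the Lipschitz bound $H(q)-H(p)\le c\,D_F(q\|p)$, over pairs at finite distance, is $\sup_p\Gamma_H(p)$.*

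For $I=1$ the sum telescopes, and one recovers the corresponding results of [HD19, Theorem 3.1 and Corollary 3.2], whose method we follow.

*Proof.* The vector $m=\mathcal M_t(p)$ is sorted, and it is positive because $m\prec p$. For $0<k<d$ we have $f_t(P_k)\le M_k\le P_k$ and $f_t(P_k)=P_k-tI(P_k)+o(t)$. So $m-p=O(t)$, and summation by parts gives
$$H(m)-H(p)=\sum_{k<d}(P_k-M_k)\big(\partial_{k+1}H(p)-\partial_kH(p)\big)+o(t).$$
If $p_k=p_{k+1}$, the $k$th term vanishes by symmetry of $H$. Otherwise $M_k=f_t(P_k)$ for small $t$, by (5). Thus the right derivative at $t=0$ is $\Gamma_H(p)$.

By the semigroup property, the continuous function $s\mapsto H(\mathcal M_s(p))$ has the continuous right derivative $\Gamma_H(\mathcal M_s(p))$. This proves the integral formula.

Since $\mathcal M_\varepsilon(p)$ maximizes $H$ on $B_\varepsilon(p)$, the constant $\sup\Gamma_H$ is valid for positive $p$. It is valid for all $p$ by continuity of $H\circ\mathcal M_\varepsilon$. Letting $\varepsilon\to0$ shows that it is optimal. ∎

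### 6.1 Dimensional scaling of the Rényi entropies

Let $H_\alpha(p)=\frac1{1-\alpha}\ln\sum_ip_i^\alpha$, and let $H_1$ be the Shannon entropy. Set
$$C_\alpha(d,\varepsilon)=\sup\{H_\alpha(q)-H_\alpha(p):\ p,q\in\mathcal P_d,\ D_F(q\|p)\le\varepsilon\}.$$
With $\delta=d^{-|\alpha-1|/\alpha}$, define
$$\kappa_\alpha(d)=\begin{cases}I(\delta)/\delta&\alpha>1,\\ \ln d&\alpha=1,\\ I(1-\delta)/\delta&0<\alpha<1.\end{cases}$$

**Theorem 6.2.** *Fix $F$ and $\alpha\in(0,\infty)$. For any sequence $\varepsilon_d\ge0$, as $d\to\infty$,*
$$C_\alpha(d,\varepsilon_d)\to0\quad\Longleftrightarrow\quad\varepsilon_d\,\kappa_\alpha(d)\to0.$$
*For $\alpha>1$, we also have $C_\alpha(d,\varepsilon)\le\frac\alpha{\alpha-1}\kappa_\alpha(d)\,\varepsilon$ for all $d\ge2$ and $\varepsilon\ge0$.*

*Remark.* For $\alpha\ne1$, the order of $\kappa_\alpha(d)$ is $d^{|\alpha-1|/\alpha}$ for the uniform density, $\sqrt{\ln d}$ for the normal density, and $1$ for the logistic density. Hanson and Datta observed that $\alpha=1$ scales best for total variation. For the normal and logistic flows, it scales worst.

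*Proof.* Write $\kappa=\kappa_\alpha(d)$. We first prove upper bounds.

Let $\alpha>1$, and let $a+bx$ be a supporting line of $I$ at $\delta$. Then $a\ge0$ and $a+b\ge0$. For sorted positive $p$, summation by parts gives
$$\sum_{k<d}I(P_k)\big(p_k^{\alpha-1}-p_{k+1}^{\alpha-1}\big)\le a\,p_1^{\alpha-1}+b\|p\|_\alpha^\alpha-(a+b)p_d^{\alpha-1}.$$
Since $p_1\le\|p\|_\alpha$ and $\|p\|_\alpha\ge\delta$, it follows that
$$\Gamma_{H_\alpha}(p)\le\frac\alpha{\alpha-1}\Big(\frac a\delta+b\Big)=\frac\alpha{\alpha-1}\kappa.$$
Proposition 6.1 gives the stated bound.

Let $\alpha<1$, and take $d$ so large that $\delta\le\frac12$. Concavity gives $I(1-y)\le\kappa y$ for $y\ge\delta$, and $I(1-y)\le2\kappa\delta$ for $y\le\delta$. For $0<y<1$, the function $g(t)=1-f_t(1-y)$ satisfies $g'=I(1-g)\le\kappa(g+2\delta)$ until it reaches $1$. With $\beta=e^{\kappa\varepsilon}$, we obtain
$$1-f_\varepsilon(1-y)\le\beta y+2\delta(\beta-1),$$
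and this extends to $y\in[0,1]$ by continuity.

For $q\in B_\varepsilon(p)$ we have $q(A)\le1-f_\varepsilon(1-p(A))$ for all $A$, so $\sum_i(q_i-\beta p_i)_+\le2\delta(\beta-1)$. Now use subadditivity of $x^\alpha$, Hölder's inequality, $d^{1-\alpha}\delta^\alpha=1$ and $\sum_ip_i^\alpha\ge1$. They give
$$C_\alpha(d,\varepsilon)\le\frac1{1-\alpha}\ln\big(\beta^\alpha+2^\alpha(\beta-1)^\alpha\big),$$
which tends to zero with $\kappa\varepsilon$.

For $\alpha=1$, the total variation distance is at most $\tau=\varepsilon\sup I$. For $\tau\le\frac12$, the Fannes–Audenaert inequality [Aud07] gives $C_1(d,\varepsilon)\le\tau\ln(d-1)+H_1((\tau,1-\tau))$, which suffices.

For the converse, suppose that $\varepsilon_d\kappa\ge c>0$ along a subsequence, and put $\theta=e^{-c}$. Take
$$(p,q)=(r_\delta,r_{\theta\delta})\ \text{ if }\alpha>1,\qquad(p,q)=(r_{1-\theta\delta},r_{1-\delta})\ \text{ if }\alpha<1.$$
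By (7) and concavity of $I$,
$$D_F(q\|p)\le\int_{\theta\delta}^\delta\frac{ds}{\kappa s}=\frac c\kappa\le\varepsilon_d.$$
Direct substitution gives
$$H_\alpha(q)-H_\alpha(p)\to\frac1{|\alpha-1|}\ln\frac2{1+\theta^\alpha}>0.$$

For $\alpha=1$, put $c'=cI(\frac12)/2$, and take $p=r_{1/2}$ and $q=r_{1/2-c'/\ln d}$. For large $d$, (7) gives $D_F(q\|p)\le\varepsilon_d$, while $H_1(q)-H_1(p)\to c'$. ∎

## 7 The optimal smoothing radius for the purified distance

The purified distance between normalized states is $\sqrt{1-\|\sqrt\rho\sqrt\omega\|_1^2}$. Its balls need not have minima, so we look for a nearby state that is majorized by the entire $\varepsilon$-ball. The trace distance minimum is such a state, and the Fuchs–van de Graaf inequalities [FvdG99] place it within purified distance $\sqrt{2\varepsilon-\varepsilon^2}$. Theorem 3.1 gives the optimal radius.

**Theorem 7.1.** *Let $0<\varepsilon<1$ and $k=\sqrt{1-\varepsilon^2}$, and take balls of normalized states in purified distance. Let $\eta$ be the least radius such that, for every state $\rho$ in every finite dimension, some state in $B_\eta(\rho)$ is majorized by all states in $B_\varepsilon(\rho)$. Then*
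$$\sqrt{1-\eta^2}=\mathbf E(k)-\varepsilon^2\mathbf K(k),$$
*where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of modulus $k$. In particular,*
$$\eta^2=\varepsilon^2\Big(\ln\frac4\varepsilon+\frac12+o(1)\Big)\qquad\text{as }\varepsilon\to0.$$

A logarithmic loss in Hellinger distance under binary quantization is known [PJL24], and it accounts for the logarithm here.

*Proof.* Write $\varepsilon=\sin\theta$. The set $R_\varepsilon$ consists of the points $(\sin^2a,\sin^2b)$ with $a,b\in[0,\pi/2]$ and $|a-b|\le\theta$. Its lower boundary $f$ is the function (6) for the density $\sin2z$ at time $\theta$. This function is convex, so it is also the lower boundary of the convex hull.

By Theorem 3.1 and Section 4, $\sqrt{1-\eta^2}$ is the infimum of $\sum_i\sqrt{p_iq_i}$ over all $p$ and all $q\in\mathcal B_f(p)$. We claim that this infimum is $\int_0^1\sqrt{f'}$.

For $\lambda>0$ and $A=\{i:q_i\le\lambda p_i\}$,
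$$\sum_i\min\{\lambda p_i,q_i\}\ge f(p(A))+\lambda(1-p(A))\ge\int_0^1\min\{\lambda,f'(x)\}\,dx.$$
Integrating in $\lambda$, using $\sqrt{xy}=\frac14\int_0^\infty\min\{\lambda x,y\}\lambda^{-3/2}\,d\lambda$, gives the lower bound.

For the upper bound, take $p=u$ and $q([j])=f(j/d)$ for $j<d$. The entries of $q$ are nondecreasing, so $q\in\mathcal B_f(u)$. As $d\to\infty$, the first $d-1$ terms of $\sum_i\sqrt{q_i/d}$ sum to $\int_0^1\sqrt{f'}+o(1)$, since the averages of $f'$ over the grid intervals converge to $f'$ in $L^1$. The last term is at most $d^{-1/2}$. This proves the claim.

The successive substitutions $x=\sin^2a$, $s=2a-\theta-\pi/2$ and $\sin s=k\sin\psi$ give
$$\int_0^1\sqrt{f'}=\int_\theta^{\pi/2}\sqrt{\sin2a\,\sin(2a-2\theta)}\,da=\int_0^{\pi/2-\theta}\sqrt{k^2-\sin^2s}\,ds=\int_0^{\pi/2}\frac{k^2\cos^2\psi\,d\psi}{\sqrt{1-k^2\sin^2\psi}}.$$
The last integral is $\mathbf E-\varepsilon^2\mathbf K$. The asymptotic formula follows from the standard expansions $\mathbf K=\ln\frac4\varepsilon+o(1)$ and $\mathbf E=1+\frac{\varepsilon^2}2\big(\ln\frac4\varepsilon-\frac12+o(1)\big)$. ∎

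## 8 Minima at finite temperature

Majorization describes convertibility by channels that fix the maximally mixed state. At finite temperature, the fixed state is a Gibbs state $\gamma$, which can be any full-rank state. Call $\omega^*\in K$ a *$\gamma$-minimum* of a set $K$ if each $\omega\in K$ is mapped to $\omega^*$ by some channel fixing $\gamma$. For vectors, use stochastic matrices in place of channels.

Classically, finite temperature imposes no further restriction. The next statement is a case of [HS73]; for total variation see also [vNW17, Gou26]. We include a proof using the standard embedding of [BHN+15].

**Proposition 8.1.** *Each $\mathcal B_f(p)$ has a $\gamma$-minimum for every positive probability vector $\gamma$.*

*Proof.* Suppose first that $\gamma_i=n_i/N$ with integers $n_i$. Let $S$ split letter $i$ into $n_i$ equal parts, let $C$ merge them, and put $m=\mathcal M^f(Sp)$. Then $Cm\in\mathcal B_f(p)$, since trade-off balls are preserved by stochastic matrices, as in the proof of Theorem 3.2.

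For $q\in\mathcal B_f(p)$ there is a doubly stochastic $T$ with $TSq=m$. The matrix $CTS$ fixes $\gamma$ and sends $q$ to $Cm$. The case of general $\gamma$ follows by rational approximation and compactness. ∎

### 8.1 Quantum distances

**Theorem 8.2.** *Let $D$ be a quantum monotone distance and let $\varepsilon\ge0$. Suppose that, in every finite dimension, every ball $B_\varepsilon(\rho)$ has a $\gamma$-minimum for every full-rank $\gamma$. Then either all these balls are single points, or all of them are the whole state space.*

*Proof.* Taking $\gamma$ maximally mixed gives majorization minima. By Section 4 and Theorem 3.1, the classical balls are $\mathcal B_f(p)$ for some $f$. If $f=\mathrm{id}$, no measurement distinguishes $\rho$ from an element of its ball, so all balls are points. Otherwise, convexity gives $f(\frac12)<\frac12$.

Take any $x>\frac12$ with $f(x)\le\frac12$. Let $K\subset\mathbb R^3$ be the set of Bloch vectors of the ball around the qubit state $\operatorname{diag}(x,1-x)$. The diagonal states in this ball are $\operatorname{diag}(y,1-y)$ with
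$$f(x)\le y\le1-f(1-x).\tag{8}$$
In particular, $0\in K$. We show that $K$ is a Euclidean ball centred at $0$.

Fix a unit vector $e$, and let $\psi(s)=\operatorname{dist}(se,K)^2$. Suppose that $0<s<1$ and $se\notin K$, and let $\gamma$ have Bloch vector $se$. A state $\omega$ with Bloch vector $w$ satisfies
$$\|\omega-\lambda\gamma\|_1=\max\{|1-\lambda|,\ |w-\lambda se|\}.$$
Channels contract the trace norm, so a $\gamma$-minimum minimizes this quantity for all $\lambda$ at once. Its Bloch vector is therefore a nearest point of $K$ to $\lambda se$ for all $\lambda$ near $1$.

It follows that, on each component $(s_0,s_1)$ of $\{s\in(0,1):se\notin K\}$, the function $\psi$ is locally of the form $(s-a)^2+b$ with $b\ge0$. By connectedness, $a$ and $b$ are constant on the component. Since $\psi(s_0)=0$, we get $\psi(s)=(s-s_0)^2$, and hence $s_1=1$.

Thus $K$ meets the ray through $e$ in a segment from $0$ to a point $\ell(e)e$, and $\operatorname{dist}(e,K)=1-\ell(e)$. For unit vectors $e$ and $e'$,
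$$(1-\ell(e))^2\le|e-\ell(e')e'|^2\le(1-\ell(e'))^2+|e-e'|^2.$$
Exchanging $e$ and $e'$ shows that $(1-\ell)^2$ has zero derivative on the sphere. So $\ell$ is constant, as claimed.

The interval (8) is therefore symmetric about $\frac12$, which means $f(x)=f(1-x)$. Since $f$ is strictly increasing where it is positive, $f(x)=0$.

We have shown that $f$ takes no value in $(0,\frac12]$ on $(\frac12,1]$. Continuity and $f(\frac12)<\frac12$ now force $f\equiv0$. Hence two orthogonal pure states are at distance at most $\varepsilon$. Every pair of states is the image of that pair under a channel. ∎

### 8.2 Convex sets of states

One may hope to avoid this obstruction by using neighbourhoods that do not come from a monotone distance. Classically, every core of a two-alternating capacity has all $\gamma$-minima [HS73]. The quantum class is much smaller.

**Theorem 8.3.** *Let $K$ be a nonempty compact convex set of states on $\mathbb C^d$. Then $K$ has a $\gamma$-minimum for every full-rank $\gamma$ if and only if $K$ is a single point or $K=\{\omega:\omega\prec\rho\}$ for some state $\rho$.*

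*Proof.* A single point is its own $\gamma$-minimum. If $K=\{\omega:\omega\prec\rho\}$, dephase in an eigenbasis of $\gamma$. The diagonal elements of $K$ form $\mathcal B_f(u)$, where $f$ is piecewise linear and $f(k/d)$ is the sum of the $k$ smallest eigenvalues of $\rho$. So Proposition 8.1 applies.

For the converse, assume until Step 4 that $K$ contains a full-rank state. For $\omega\in K$, let
$$N(\omega)=\{X=X^*:\ \operatorname{Tr}X(\omega'-\omega)\le0\text{ for all }\omega'\in K\}.$$
This cone contains $\mathbb R\mathbb 1$. For full-rank $\omega$, let $J_\omega$ be the derivative of the matrix logarithm at $\omega$. It is a positive definite operator on the Hermitian matrices with the Hilbert–Schmidt inner product, and $J_\omega\omega=\mathbb 1$.

By data processing, a $\gamma$-minimum minimizes both relative entropies $S(\cdot\|\gamma)$ and $S(\gamma\|\cdot)$ on $K$. Both are strictly convex where finite, so they have the same unique minimizer. Comparing the first-order conditions gives, for every full-rank $\omega\in K$ and every positive definite $G$,
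$$\ln G-\ln\omega\in N(\omega)\quad\Longleftrightarrow\quad J_\omega G\in N(\omega).\tag{9}$$
Here $G$ need not be normalized, since both conditions are invariant under scaling.

We also use a standard consequence of first-order perturbation theory. Let $X$ and $Z$ be Hermitian, and let $\Pi$ be the spectral projection for the largest eigenvalue $x$ of $X$. Then
$$\lim_{t\to\infty}e^{Z+t(X-x\mathbb 1)}=\Pi e^{\Pi Z\Pi}.\tag{10}$$

*Step 1: $K$ is a point or has nonempty interior in the state space.* Let $L$ be the space of Hermitian matrices whose expectation is constant on $K$. Let $L'$ be the space of Hermitian matrices commuting with all of $L$.

Take $\omega$ in the relative interior of $K$. Then $\omega$ has full rank and $N(\omega)=L$. Put $\mathcal A=\ln\omega+L$ and $W=J_\omega^{-1}L$. By (9), the positive definite elements of the linear space $W$ are exactly the matrices $e^Z$ with $Z\in\mathcal A$.

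For $X\in L$ and $Z\in\mathcal A$, (10) shows that $Y=\Pi e^{\Pi Z\Pi}$ lies in $W$. Hence $\ln(Y+s\omega)-\ln\omega\in L$ for all $s>0$. Since $\lambda_{\min}(\omega)\mathbb 1\le\omega\le\mathbb 1$, operator monotonicity of the logarithm gives
$$\frac{\ln(Y+s\omega)}{\ln s}\to\mathbb 1-\Pi\qquad\text{as }s\downarrow0.$$
Thus $\Pi\in L$. Subtracting a multiple of $\Pi$ from $X$ merges its two largest distinct eigenvalues. By induction, $L$ is spanned by projections.

Let $\Pi\in L$ be any projection. Applying the same limit (10) to $\Pi$ and to $\Pi^\perp=\mathbb 1-\Pi$, and adding, gives $e^{\Pi Z\Pi+\Pi^\perp Z\Pi^\perp}\in W$. So $\mathcal A$ is invariant under the pinching $Z\mapsto\Pi Z\Pi+\Pi^\perp Z\Pi^\perp$. The element of $\mathcal A$ of least Hilbert–Schmidt norm must therefore commute with every such $\Pi$, and so lies in $L'$.

We conclude that $\ln\omega\in L+L'$ throughout the relative interior of $K$. Differentiating along $K$ gives $J_\omega L^\perp\subseteq L+L'$. Positivity of $J_\omega$ gives $(J_\omega L^\perp)\cap L=\{0\}$. Counting dimensions, $L+L'$ contains all Hermitian matrices.

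It follows that $iL'$ is an ideal of the Lie algebra $\mathfrak u(d)$, and it contains the scalars. Since $\mathfrak{su}(d)$ is simple, either $L'=\mathbb R\mathbb 1$ or $L'$ contains all Hermitian matrices. In the first case, $L$ contains all Hermitian matrices and $K$ is a point. In the second, $L=\mathbb R\mathbb 1$ and $K$ has nonempty interior. Assume the latter in Steps 2 and 3.

*Step 2: $K$ is unitarily invariant.* At almost every boundary point $\omega$ of the convex body $K$, we have $N(\omega)=\mathbb R\mathbb 1+\mathbb R_+X$ for a nonscalar $X$. We claim that $[X,\omega]=0$.

If $\omega$ is singular, we may take $-X$ to be its kernel projection, and the claim holds.

Otherwise, let $W=J_\omega^{-1}\operatorname{span}\{\mathbb 1,X\}$, a two-dimensional space containing $\omega$. By (9), $e^{\ln\omega+tX}\in W$ for $t\ge0$, and hence for all real $t$ by analyticity. Applying (10) to $X$ and to $-X$ gives nonzero elements of $W$ supported on the top and bottom eigenspaces of $X$. These two elements span $W$ and commute with $X$, which proves the claim.

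For any Hermitian $Y$, the vector field $\omega\mapsto i[Y,\omega]$ is divergence-free. By the claim, it is tangent to $\partial K$ almost everywhere. The divergence theorem then shows that $\int_Kh(e^{itY}\omega e^{-itY})\,d\omega$ is independent of $t$ for every smooth $h$. So $K$ agrees with each of its unitary conjugates up to a null set. Since they are convex bodies, they are equal.

*Step 3: $K$ has a majorization maximum.* Let $c_k$ be the maximum over $K$ of the sum of the $k$ largest eigenvalues. By Step 2, it is attained at a sorted diagonal state $\sigma_k$.

Let $G_n=\operatorname{diag}(n^{-1},\dots,n^{-d})$, and let $\omega_n$ be a $\gamma$-minimum for $\gamma\propto G_n$. Contractivity of the trace norm gives
$$\sum_{i>k}(\omega_n)_{ii}-\frac1{n-1}\le\operatorname{Tr}(\omega_n-n^kG_n)_+\le\operatorname{Tr}(\sigma_k-n^kG_n)_+\le1-c_k.$$
A limit point $\rho\in K$ of $(\omega_n)$ has $\sum_{i\le k}\rho_{ii}\ge c_k$ for all $k$, so it majorizes every element of $K$. Conversely, $K$ contains the convex hull of the unitary orbit of $\rho$, which is $\{\omega:\omega\prec\rho\}$.

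*Step 4: sets with no full-rank state.* Suppose that $K$ is not a point and that its joint support is a proper subspace $\mathcal V$. Let $\Pi$ be the projection onto $\mathcal V$, and let $j=\dim\mathcal V\ge2$.

First, $K$ satisfies the hypothesis as a set of states on $\mathcal V$. Given a full-rank $\gamma_1$ on $\mathcal V$, extend it to a full-rank $\gamma=\frac12(\gamma_1\oplus\gamma_2)$. Let a channel $\Lambda$ fix $\gamma$ and send a relative interior point of $K$ to a chosen $\gamma$-minimum. That interior point has support $\mathcal V$, so $\Lambda$ preserves support in $\mathcal V$. Compressing $\Lambda(\gamma_1)\le2\gamma$ to $\mathcal V$ gives $\Lambda(\gamma_1)\le\gamma_1$, and equality follows by taking traces. The remaining points of $K$ are handled by compactness of the set of channels.

By Steps 1 and 2, $\Pi/j$ is an interior point of $K$ among the states on $\mathcal V$. Take unit vectors $v\in\mathcal V$ and $w\perp\mathcal V$, and let
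$$\gamma\propto\exp\big(|v\rangle\langle w|+|w\rangle\langle v|\big).$$
Since $\Pi(\ln\gamma)\Pi$ is a multiple of $\Pi$, the unique minimizer of $S(\cdot\|\gamma)$ on $K$ is $\Pi/j$. So $\Pi/j$ is the $\gamma$-minimum.

It must then also minimize $\operatorname{Tr}\omega^2\gamma^{-1}$, which obeys data processing [Pet86]. The first-order condition requires $\Pi\gamma^{-1}\Pi\propto\Pi$. But $\Pi\gamma^{-1}\Pi\propto\Pi+(\cosh1-1)|v\rangle\langle v|$, a contradiction. ∎

## Appendix A. Semigroups of trade-off functions

The symmetric case of the following result is [AD22, Theorem 3.3].

**Proposition A.1.** *Let $(f_t)_{t\ge0}$ be trade-off functions with $f_0=\mathrm{id}$ and $f_{s+t}=f_s\circ f_t$, such that $f_t\to\mathrm{id}$ pointwise as $t\downarrow0$. Then either every $f_t$ is the identity, or (6) holds for the distribution function $F$ of a log-concave density.*

*Proof.* The functions $f_t$ decrease in $t$, so their convergence to the identity is uniform by Dini's theorem. Since $0\le f_t-f_{t+s}\le\sup(\mathrm{id}-f_s)$, each orbit $t\mapsto f_t(x)$ is continuous.

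Suppose that $f_t(x)=x$ for some $t>0$ and $x\in(0,1)$. Convexity then gives $f_t=\mathrm{id}$, and monotonicity in $t$ and the semigroup law make every $f_s$ the identity.

Otherwise, the orbit of each $x\in(0,1)$ decreases strictly while it is positive. Its limit is a fixed point of $f_1$, and so is $0$. Thus for $0<y<x<1$ there is a unique travel time from $x$ to $y$, and these times are additive. They can be written as $G(x)-G(y)$, where $G$ is an increasing homeomorphism from $(0,1)$ onto an interval $(a,b)$.

Let $F=G^{-1}$, extended by $0$ to the left and by $1$ to the right. Then $f_t(F(z))=F(z-t)$ for $z\in(a,b)$. This gives (6) on $(0,1)$, and at the endpoints by continuity.

It remains to prove log-concavity. The functions $I_t(x)=(x-f_t(x))/t$ are nonnegative and concave. As $t\downarrow0$, they converge at $x=F(z)$ whenever $F$ is differentiable at $z$, and such points $x$ are dense. Concave functions that converge to finite limits on a dense subset of an open interval converge everywhere on it, to a finite concave function [Roc70, Theorem 10.8]. Call the limit $I$.

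The left derivative of $F$ on $(a,b)$ is therefore the continuous function $I\circ F$. So $F$ is continuously differentiable there, with $F'=I\circ F$. The function $I$ is concave, nonnegative and not identically zero, so it is positive on $(0,1)$. Finally, the right derivative of $\ln F'$ is $I'_+\circ F$, which is nonincreasing. ∎
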